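\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mup}{m_\uparrow}
\newcommand{\mdo}{m_\downarrow}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Feedback loops raise the capacity of a randomly diluted low-activity neural network for weak noisy cues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Hebbian network of $N$ binary neurons with pattern activity $a$, connectivity $c$ and noiseless parallel updating, and optimize its uniform threshold over the whole retrieval process. The limits are $N\to\infty$ first and $a\to0$ second. The initial state contains a fixed fraction $m\in(0,1)$ of one pattern and has activity $ba$. For strong dilution the capacity is asymptotically $m^2/(2ba|\ln a|)$. We prove that for every fixed $c>0$ it is asymptotically $m/(2a|\ln a|)$, provided that $mb\le\kappa^2c^2$ with $\kappa=0.4049\ldots$ In this range the falsely active neurons of the cue cost nothing, and the capacity is larger by the factor $b/m$, which can be arbitrarily large. For the remaining cues we prove the same upper bound and a lower bound that in general does not match it. The gain comes from loops of three synapses. It disappears if their term is dropped from the exact dynamical equations, which we derive for all $c\in(0,1]$.
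\end{abstract}

\section{Introduction}
A Hebbian network of neurons $S_i\in\{0,1\}$ stores about $1/(2a|\ln a|)$ patterns per connection when the pattern activity $a$ is small \cite{tf,buhmann}. This agrees with Gardner's bound \cite{gardner}, and the value is the same for full connectivity and for strong dilution \cite{tsodyks,feng}. Retrieval from an imperfect cue depends in addition on how the threshold is varied in time \cite{okada,dominguez,kitano}. Gro\ss kinsky \cite{gross} found the largest loading at which some threshold improves a given state in one step. For a cue with overlap $m$ and activity $a$ it is about $m^2/(2a|\ln a|)$, whatever the connectivity. His description extends to later times only for strong dilution, where feedback loops can be neglected \cite{dgz}. With feedback there are exact but increasingly complicated equations \cite{gdm,coolen}, and particular threshold rules have been studied with approximations \cite{okada,bolle}. The rigorous capacity estimates of \cite{gripon} for very sparse patterns concern a single step. To our knowledge the best possible threshold control has not been determined in the presence of feedback.

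Here we determine its capacity for weak cues, at every connectivity $c>0$ and in the limit $a\to0$. In view of the equilibrium results one might expect the loops to become irrelevant in this limit. We find that they can be used to remove the falsely active neurons from the cue, by varying nothing but the uniform threshold. For cues of activity $a$ and overlap $m\le0.163\,c^2$, this replaces $m^2$ by $m$ in the capacity, and no threshold sequence does better. The sequences we construct alternate between low and high network activity.

The two following subsections contain the model and its exact description. In section 2 we state the results and prove the upper bounds. The thresholds are constructed in section 3, and section 4 lists what remains open. The thermodynamic limit is derived in the appendix.

\subsection{The model}
We use the network of \cite{gross}. The pattern entries $\xi_i^\nu\in\{0,1\}$, with $i\le N$ and $\nu\le p$, equal $1$ with probability $a$. The connections $c_{ij}\in\{0,1\}$ equal $1$ with probability $c\in(0,1]$. All these variables are independent, and $p/(cN)\to\alpha$. The synapses and the dynamics are
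\begin{gather}
J_{ij}=\frac{c_{ij}(1-\delta_{ij})}{Nca(1-a)}\sum_{\nu=1}^p(\xi_i^\nu-a)(\xi_j^\nu-a),\\
S_i(t+1)=\ind\Big[\sum_jJ_{ij}S_j(t)>Q_t\Big].
\end{gather}
The thresholds $Q_t$ are arbitrary real numbers. They may depend on the parameters of the model and of the cue, but not on $N$ or on the realization.

The pattern to be retrieved is $\xi=\xi^1$. The pairs $(\xi_i,S_i(0))$ are independent and identically distributed, and independent of the other patterns and of the connections. They satisfy
\[
\Prob(S_i(0)=1\mid\xi_i=1)=m,\qquad\Prob(S_i(0)=1)=ba,\qquad0<m<1,\quad b\ge m.
\]
An active neuron is called \emph{true} if $\xi_i=1$ and \emph{false} otherwise. As in \cite{gross}, $\mup(t)$ and $\mdo(t)$ are the fractions of correct neurons among those with $\xi_i=1$ and $\xi_i=0$. They are taken in the limit $N\to\infty$ with all other parameters and $t$ fixed. The density of errors is
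\[
D_t=a(1-\mup(t))+(1-a)(1-\mdo(t)).
\]
Deleting all false neurons from the cue leaves $(1-m)a$ errors, so retrieval has to do better than that. We fix any tolerance $\delta_0\in(0,1-m)$ and define the \emph{critical storage capacity of the whole retrieval process} as
\[
\alpha^*=\sup\{\alpha:\ D_n\le\delta_0a\ \text{for some $n$ and some }Q_0,\ldots,Q_{n-1}\}.
\]

\subsection{Theoretical description}
The limit dynamics can be written as a recursion for a single random variable. Take a probability space generated by a pair $(\xi,S_0)$ with the law above and by standard Gaussians $g_1,g_1',g_2,g_2',\ldots$, independent of each other and of the pair. We write $\|\cdot\|$ for the norm of its $L^2$ space.

Choose an orthonormal basis of the functions of $(\xi,S_0)$ that contains the constant $1$. Its products with normalized Hermite polynomials in the Gaussians form an orthonormal basis of $L^2$. We enumerate this basis as $f_1=1,f_2,\ldots$, such that $f_k$ involves only Gaussians of index below $k$. To do so, take at each stage the first unused admissible element of a fixed list. Define two isometries of $L^2$ by
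\[
Uf_k=g_k,\qquad Vf_k=g_k'.
\]
With $M_t=\E[(\xi-a)S_t]/(a(1-a))$, the recursion is $S_{t+1}=\ind[h_t>Q_t]$, where
\begin{equation}\label{limit}
h_t=(\xi-a)M_t+\sqrt{\alpha c}\,(U+U^*)S_t+UU^*S_t+\sqrt{\alpha(1-c)}\,VS_t .
\end{equation}

\begin{proposition}\label{prop}
For fixed $a\in(0,1)$, $\alpha>0$, $c\in(0,1]$, thresholds and $t$, the overlaps of the network converge in probability to $\mup(t)=\Prob(S_t=1\mid\xi=1)$ and $\mdo(t)=\Prob(S_t=0\mid\xi=0)$.
\end{proposition}

The proof is in the appendix. In particular $M_t=\mup(t)+\mdo(t)-1$ and $D_t=\Prob(S_t\ne\xi)$, and the network activity is $A_t=\E S_t$.

The term $\sqrt{\alpha c}\,U^*$ describes loops of two synapses. The term $UU^*$ accounts for loops of three, that is for the mean value $\alpha c$ of $(J^3)_{ii}$. We call \eqref{limit} without $UU^*$ the \emph{reduced recursion}, and allow $c=0$ in it. For $c=0$ the field is then Gaussian with mean $(\xi-a)M_t$ and variance $\alpha A_t$. This is the strong dilution recursion of \cite{gross}.

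Put $\eps=\alpha^{-1/2}$ and split the crosstalk into \emph{noise} and \emph{echo},
\[
\cN=\sqrt c\,U+\sqrt{1-c}\,V+\eps UU^*,\qquad\cE=\sqrt c\,U^*.
\]
Let $\Pi$ be the orthogonal projection onto the closed linear span of the $g_k$ and $g_k'$. Since $\sqrt c\,U+\sqrt{1-c}\,V$ is an isometry and $U^*V=0$, we have
\begin{equation}\label{basic}
\big|\,\|\cN u\|-\|u\|\,\big|\le\eps\|u\|,\qquad\|\cE\|\le1,\qquad\cE=\cE\Pi,\qquad\cE\cN=c+\eps\cE .
\end{equation}
Define
\[
\sigma_t=\|\cN S_t\|,\qquad z_t=\cN S_t/\sigma_t,\qquad e_t=\cE S_t/\sigma_t,\qquad\mu_t=\eps M_t/\sigma_t .
\]
The $z_t$ are jointly Gaussian, centred, of variance one and independent of $(\xi,S_0)$. The dynamics becomes
\begin{equation}\label{dyn}
S_{t+1}=\ind[z_t+\mu_t\xi+e_t>q_t],
\end{equation}
where $q_t=\eps(Q_t+aM_t)/\sigma_t$ can be chosen freely. By \eqref{basic}, the echo is computed from $\Pi S_t$ with the rule
\begin{equation}\label{echo}
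\cE z_s=cS_s/\sigma_s+\eps e_s .
\end{equation}
For the reduced recursion the last terms of $\cN$ and of \eqref{echo} are absent. Let $y_s=z_s+\mu_s\xi$, and let $\cG_t$ be the $\sigma$-field generated by $\xi,S_0,z_0,\ldots,z_{t-1}$.

\begin{lemma}\label{structure}
In both recursions $S_t$ is a function of $S_0,y_0,\ldots,y_{t-1}$, and $e_t$ is a linear combination of $S_0,\ldots,S_{t-1}$. The states $S_0,\ldots,S_t$ are linearly independent, and so are $z_0,\ldots,z_t$. The field $h_t$ has no atoms.
\end{lemma}

\begin{proof}
We use induction. Suppose that the lemma holds before time $t$, that $S_t$ has the stated form and that $S_0,\ldots,S_t$ are linearly independent. A Gaussian in the range of $\Pi$ that is orthogonal to $z_0,\ldots,z_{t-1}$ is independent of $S_t$. So $\Pi S_t$ lies in their span, and \eqref{echo} gives the claim on the echo.

On the span of $S_0,\ldots,S_t$ the map $\cE\cN=c+\eps\cE$ is therefore triangular with diagonal $c>0$, and $\cN$ is injective there. In the reduced case $\cN$ is an isometry. Hence $z_t$ has positive variance given $\cG_t$. It follows that $h_t$ has no atoms and that $S_{t+1}$ is not $\cG_t$-measurable, so it is not in the span of the earlier states. By \eqref{dyn} it has the stated form.
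\end{proof}

\section{Critical storage capacity at low activity}
From now on $a\to0$, while $m,b,c$ and a load parameter $\theta>0$ are fixed. We write
\[
L=|\ln a|,\qquad\ell=\sqrt{2L},\qquad\alpha_\theta=\frac{\theta}{2aL}.
\]
At the loading $\alpha_\theta$ we have $\eps=\ell\sqrt{a/\theta}$. Let $\varphi$ be the standard Gaussian density and $H(x)=\int_x^\infty\varphi$, and put
\[
\kappa=\max_q\frac{\varphi(q)^2}{H(q)}=0.4049\ldots
\]
The maximum is attained at $q_*\approx0.612$, where $H(q_*)\approx0.27$. With $\varphi_*=\varphi(q_*)$ we have $\varphi_*/H(q_*)=2q_*<3/2$.

\subsection{Results}
\begin{theorem}\label{main}
Let $0<c\le1$.
\begin{enumerate}
\item[(i)] If $\theta>m$, then $D_t\ge(1-m-o(1))a$, uniformly in $t$, in the thresholds and in $\alpha\ge\alpha_\theta$.
\item[(ii)] Suppose that $\alpha=\alpha_\theta$ with
\[
\theta<\max\Big\{\frac{m^2}{b},\ \min\Big\{m,\ \kappa c\sqrt{m/b}\Big\}\Big\}.
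\]
Then there are threshold sequences, of a length $n$ that stays bounded as $a\to0$, for which $D_n=o(a)$.
\end{enumerate}
In particular,
\begin{equation}\label{sharp}
\lim_{a\to0}\,2a|\ln a|\,\alpha^*=m\qquad\text{whenever}\qquad mb\le\kappa^2c^2 .
\end{equation}
\end{theorem}

The value $m^2/b$ is reached in one step. The next theorem gives two situations in which further steps do not help.

\begin{theorem}\label{nogain}
Let $\theta>m^2/b$. Then $D_t\ge(1-m-o(1))a$ in each of the following cases.
\begin{enumerate}
\item[(i)] The dynamics is the reduced recursion with any $c\in[0,1]$. The bound is uniform in $t$, in the thresholds and in $\alpha\ge\alpha_\theta$.
\item[(ii)] The dynamics is \eqref{limit} with $c\in(0,1]$ and $\alpha=\alpha_\theta$, the time $t$ is fixed, and $A_s/a$ stays bounded away from $0$ and $\infty$ for $s\le t$.
\end{enumerate}
\end{theorem}

\begin{itemize}
\item \textbf{Role of the connectivity}\\
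Theorem \ref{nogain}(i) with $c=0$ shows that the one step value $m^2/(2baL)$ is the optimal capacity for strong dilution. In the range \eqref{sharp} the capacity is larger by the factor $b/m$. The responsible term $UU^*$ is smaller than the rest of the crosstalk in \eqref{limit} by a factor $\alpha^{-1/2}\to0$. Nevertheless, dropping it changes the capacity at leading order.
\item \textbf{Role of the cue}\\
The value \eqref{sharp} does not depend on $b$. It equals the one step value of the cue with all false neurons deleted. For $b=1$ and $\theta<\kappa^2c^2$ the critical initial overlap is $\theta$, compared with $\sqrt\theta$ for strong dilution. For $b=c=1$ the capacity is determined exactly for $m\le0.163$, and it exceeds the one step value for all $m\le0.547$.
\item \textbf{Role of the network activity}\\
Holding the activity at $a$ is the choice recommended in \cite{gross} for sparse patterns. By theorem \ref{nogain}(ii) it cannot produce the gain in any fixed number of steps.
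\end{itemize}

\subsection{The upper bound}
We compare the neuron with an observer who knows all its past fields. Bayesian use of this history goes back to \cite{meilijson}, and our argument follows the optimality proofs for message passing in \cite{cmw,mw}.

\begin{proof}[Proof of theorem \ref{main}(i)]
For inference on $\xi$, the observations $y_0,\ldots,y_{t-1}$ are equivalent to a single observation $d_t\xi+z$. Here $z$ is standard Gaussian and independent of $(\xi,S_0)$, $d_0=0$, and
\[
d_t=\sup_{w\ne0}\frac{\sum_{s<t}w_s\mu_s}{\|\sum_{s<t}w_sz_s\|}
=\sup_{u}\frac{\eps\,\E[(\xi-a)u]}{a(1-a)\|\cN u\|}.
\]
The last supremum is over nonzero $u$ in the span of $S_0,\ldots,S_{t-1}$. Put $\hat\xi_t=\E[\xi\mid S_0,y_0,\ldots,y_{t-1}]$. By lemma \ref{structure}, for $u$ in the span of $S_0,\ldots,S_t$,
\[
\E[(\xi-a)u]=\E[(\hat\xi_t-a)u]\le\|\hat\xi_t\|\,\|u\|.
\]
With \eqref{basic} and $\alpha\ge\alpha_\theta$ this gives
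\begin{equation}\label{snr}
d_{t+1}\le(1+o(1))\,\ell\,\sqrt{\E\hat\xi_t^2/(a\theta)},
\end{equation}
where the $o(1)$ depends only on $a$ and $\theta$.

Choose $\lambda$ with $\sqrt{m/\theta}<\lambda<1$, and suppose that $d_t\le\lambda\ell$. On $S_0=0$ the prior odds for $\xi=1$ are at most $2a$ for small $a$. So on $\{\xi=1,S_0=0\}$ we have $\hat\xi_t\le2a\exp(d_tz+d_t^2/2)$. This is at most $2a^{(1-\lambda^2)/2}$ if $z\le(1-\lambda^2)\ell/4$. The complementary event has probability at most $a^\eta$, where $\eta=(1-\lambda^2)^2/16$. Hence
\begin{equation}\label{outside}
\E[(1-S_0)\hat\xi_t^2]=\E[(1-S_0)\xi\hat\xi_t]\le3a^{1+\eta}.
\end{equation}
Also $\E[S_0\hat\xi_t^2]\le\E[S_0\xi]=ma$. So \eqref{snr} yields $d_{t+1}\le\lambda\ell$ for all $a$ below a bound that does not depend on $t$. Thus \eqref{outside} holds for all $t$.

If $A_t>2a$, then $D_t>a$. Otherwise, by the Cauchy--Schwarz inequality,
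\[
\E[S_t\xi(1-S_0)]=\E[S_t(1-S_0)\hat\xi_t]\le\sqrt6\,a^{1+\eta/2}.
\]
Since $\Prob(\xi=1,S_0=0)=(1-m)a$, the claim follows.
\end{proof}

\subsection{When the one step value is optimal}
\begin{proof}[Proof of theorem \ref{nogain}(i)]
In the reduced recursion $\cE z_s=cS_s/\sigma_s$. The induction of lemma \ref{structure} then separates even from odd times. Even states are functions of $S_0$ and of the earlier $y_s$ with $s$ odd. Odd states are functions of the earlier $y_s$ with $s$ even, and do not involve $S_0$.

Let $d^{\rm ev}$ and $d^{\rm od}$ be the signal-to-noise ratios of the even and of the odd observations up to a given time. Each obeys \eqref{snr}, with the posterior mean formed from the variables on which the states of that parity depend. Choose $m/\sqrt{b\theta}<\lambda<1$, and take $\eta$ as before. We show by induction that $d^{\rm ev}\le\lambda\ell$ and $d^{\rm od}\le a^{\eta/3}$.

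Suppose that $d^{\rm ev}\le\lambda\ell$. The proof of \eqref{outside}, now without $S_0$, gives $\E\hat\xi^2\le3a^{1+\eta}$. The next value of $d^{\rm od}$ is therefore $O(\ell a^{\eta/2})\le a^{\eta/3}$.

Suppose that $d^{\rm od}\le a^{\eta/3}$. Consider a prior probability $\pi$ and an observation with signal-to-noise ratio $d$ and likelihood ratio $\Lambda$. The posterior mean has variance
\[
\pi^2(1-\pi)^2\,\E_{\xi=0}\frac{(\Lambda-1)^2}{1-\pi+\pi\Lambda}\le\pi^2(e^{d^2}-1).
\]
With $\pi=\E[\xi\mid S_0]$ we get $\E\hat\xi^2\le(1+o(1))\E\pi^2=(1+o(1))am^2/b$. The next value of $d^{\rm ev}$ is therefore at most $\lambda\ell$.

Both ratios stay below $\lambda\ell$, and the proof ends as for theorem \ref{main}(i).
\end{proof}

\begin{proof}[Proof of theorem \ref{nogain}(ii)]
Every $e_s$ has nonnegative coefficients. Indeed, if this holds before time $s$, then $S_s$ is nondecreasing in $z_0,\ldots,z_{s-1}$. By Gaussian integration by parts $\Pi S_s$ has nonnegative coefficients, and \eqref{echo} applies. Moreover
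\[
\cN S_s=\sqrt c\,U(S_s+\eps\sigma_se_s/c)+\sqrt{1-c}\,VS_s ,
\]
so the $z_s$ are nonnegatively correlated.

Let $F=y_s+e_s$ and $x>0$. Translating each $z_r$, $r\le s$, by $x\,\E[z_rz_s]$ raises $F$ by at least $x$. By the Neyman--Pearson lemma, this translation changes $H^{-1}$ of the probability of any event by at most $x$. Since $\Prob(F>q_s)=A_{s+1}$ is of order $a$, we obtain
\begin{equation}\label{anti}
\Prob(|F-q_s|\le x)=O(x\ell a)\qquad\text{for }x\le1/\ell\text{ and }s<t .
\end{equation}

Let $S_s'$ follow the reduced recursion with the same thresholds $Q_s$. Suppose that $\Prob(S_s\ne S_s')\le a^{1+\eta}$ for some $\eta\in(0,1/2]$, which is true for $s=0$. Divide the difference of the two fields by $\sqrt\alpha\,\sigma_s$. It consists of three parts:
\begin{itemize}
\item a signal part of size $O(\ell a^\eta)$;
\item a centred Gaussian with standard deviation $O(a^{\eta/2})$;
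\item an echo of norm $O(\ell a^{1/2+\eta})$, because $\|\Pi(S_s-S_s')\|=O(\ell a^{1+\eta})$ by \eqref{proj} below.
\end{itemize}
The sum exceeds $a^{\eta/3}$ in modulus with probability $O(a^{1+\eta})$. By \eqref{anti}, $\Prob(S_{s+1}\ne S_{s+1}')\le a^{1+\eta/4}$. After a fixed number of steps the two states thus differ with probability $o(a)$, and part (i) applies.
\end{proof}

\section{Reaching the bound with the threshold}
We now prove theorem \ref{main}(ii), so $\alpha=\alpha_\theta$. A state is identified with the event that it equals $1$.

The false neurons are removed in rounds of six steps. A round starts from a state $X_0$ that is essentially a subset of the cue. After two steps at high activity, the loops of length three excite the neurons of $X_0$ strongly enough to single them out. The third state consists of $X_0$ and a set $Y$ of further neurons, from which $X_0$ can be recovered three steps later. The field of the third state distinguishes true from false neurons, and the fourth state records the outcome. The sixth state is close to the intersection of the fourth with $X_0$.

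Intersecting with an earlier state is a known retrieval strategy when it is built into the update rule \cite{schwenker}. Here it has to be produced by the feedback.

\subsection{Estimates for a single step}
All threshold sequences below have bounded length. Constants in $O(\cdot)$, $\asymp$ and $\gtrsim$ may depend on everything except $a$. We write $O_2(x)$ and $o_2(x)$ for random variables of norm $O(x)$ and $o(x)$.

\paragraph{Projections.} If $|u|\le\ind_E$, then $\|\Pi u\|\le\sup_w\E[|w|\ind_E]$, where $w$ runs over the unit vectors in the range of $\Pi$. These are standard Gaussians independent of $S_0$. Hence
\begin{equation}\label{proj}
\|\Pi u\|\le
\begin{cases}
O\big(\Prob(E)\sqrt{\ln(2/\Prob(E))}\big)&\text{for any $E$},\\
ba&\text{for }E=\{S_0=1\},\\
O(x)&\text{for }E=\{|z_s-q|\le x\}.
\end{cases}
\end{equation}
We have $\Pi\ind[z_s>q]=\varphi(q)z_s$. Let $q,q'$ be fixed, $\tau\downarrow0$ and $\E[z_rz_s]\to0$. Then Gaussian integration by parts gives
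\begin{equation}\label{response}
\Pi\,\ind\big[z_s+\tau\ind[z_r>q']>q\big]=(\varphi(q)+o(1))z_s+(1+o(1))\,\tau\varphi(q)\varphi(q')z_r ,
\end{equation}
where the $o(1)$ are numbers. Indeed, the coefficient of $z_r$ equals $\varphi(q')\Prob(q-\tau<z_s\le q\mid z_r=q')$.

\paragraph{Regular runs.} Call a state \emph{dense} if $A_s\asymp1$ and \emph{sparse} if $A_s\asymp a$. If $S_r$ is sparse and $S_s$ is dense, the definition of $\cN$ gives $\E[z_rz_s]=O(\eps)$.

Let $\rho_s$ be the distance of $S_s$ from the span of the earlier states. A run $S_0,\ldots,S_t$ is \emph{regular} if every state is dense or sparse and $\rho_s^2\gtrsim A_s$ for all $s$. Let $\cR$ be the event that $\xi=1$ or some sparse state of the run equals $1$, so that $\Prob(\cR)=O(a)$. This event is updated as the run is extended. Regular runs have three properties.

\begin{enumerate}
\item[(R1)] The Gram matrix of the vectors $S_s/\sqrt{A_s}$ has a bounded inverse. So $u=\sum k_sS_s$ implies $k_s=O(\|u\|/\sqrt{A_s})$. In particular $|u|=O(\|u\|)$ outside $\cR$, and $|u|=O(\|u\|/\sqrt a)$ everywhere.
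\item[(R2)] Let $\bar z_t=\E[z_t\mid\cG_t]$. Then $z_t-\bar z_t$ is Gaussian and independent of $\cG_t$. By \eqref{basic} its variance is $v_t=(1+o(1))\rho_t^2/A_t\gtrsim1$.
\item[(R3)] Suppose that $\mu_t\xi+e_t-q_t=O(1)$ on an event $E\in\cG_t$. If $\Prob(E)\asymp1$, then $S_{t+1}$ is dense and the extended run is regular. If $E\subset S_0$, $\Prob(E)\asymp a$ and $A_{t+1}=O(a)$, then $S_{t+1}$ is sparse and the extended run is regular.
\end{enumerate}
To see (R3), note that $\bar z_t$ is a centred Gaussian of variance at most one, independent of $S_0$. So in both cases it is $O(1)$ on at least half of $E$. By (R2),
\[
A_{t+1}\ge\rho_{t+1}^2\ge\E\operatorname{Var}(S_{t+1}\mid\cG_t)\gtrsim\Prob(E).
\]

A regular run is \emph{clean} if its last state $X$ is sparse, $\Prob(X\setminus S_0)=O(a^2)$, and $\Prob(X\setminus S_s)=o(a)$ for every sparse state $S_s$. By \eqref{proj}, the last state of a clean run satisfies
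\begin{equation}\label{clean}
\|\Pi X\|\le(b+o(1))a ,
\end{equation}
and its normalized echo is $O_2(\sqrt a)$.

\subsection{Removing false neurons}
\begin{lemma}\label{round}
Let $0<\delta<m$. There are $p_0,p_1>0$, depending only on $b,c,\delta$, with $p_1\le\delta p_0/(2b)$ and the following property. Let $X_0$ be the last state of a clean run, and suppose that
\[
\E[X_0\xi]\ge\delta a,\qquad\E[X_0(1-\xi)]\ge\delta a,\qquad\limsup_{a\to0}\ \theta\,\E X_0/a<\kappa^2c^2 .
\]
Then six further thresholds extend it to a clean run whose last state $X_6$ satisfies $\Prob(X_6\setminus X_0)=O(a^2)$ and, for small $a$,
\[
\E[X_6\xi]\ge\E[X_0\xi]-p_1a,\qquad\E[X_6(1-\xi)]\le\E[X_0(1-\xi)]-p_0a .
\]
\end{lemma}

\begin{proof}
\emph{Constants.} For $q\ge1$ put
\[
K=\frac{8b\,H(q)}{c^6\kappa^3\varphi(q)^2},\qquad\Delta=c\sqrt{\frac{\kappa}{H(q)}},\qquad
p_0=\frac\delta6\,H\big(16\sqrt{K/\delta}\big),\qquad p_1=3b\,H(\Delta/2).
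\]
Then $K\ge b$, and $K\to\infty$ as $q\to\infty$. Since $\varphi(q)\ge qH(q)$, we have
\[
\Delta^2/K\ge c^8\kappa^4q^2/(8b).
\]
Therefore $p_1/p_0\to0$ as $q\to\infty$. Fix $q$ so that $p_1\le\delta p_0/(2b)$. Then also $p_1\le p_0/2$ and $p_1\le\delta/2$.

Within this proof the time index counts from $X_0$, while $S_0$ still denotes the cue and $\cG_t$ includes the whole past. The remainders in all formulas for $e_t$ lie in the span of the states, so (R1) applies to them. For dense states $\mu_t=O(\eps)$.

\medskip\noindent\emph{Steps 1 and 2.} Take $q_0=q_1=q_*$. By \eqref{clean} and (R1), $e_0=O(\sqrt a)$ outside $\cR$. So $X_1=\ind[z_0>q_*]$, except on $\cR$ and on a slab $|z_0-q_*|=O(\sqrt a)$. By \eqref{proj}, $\Pi X_1=\varphi_*z_0+O_2(\sqrt a)$. Rule \eqref{echo} gives
\[
e_1=\frac{c\varphi_*}{\sigma_0\sigma_1}X_0+O_2(\sqrt a).
\]
Thus $e_1=O(\sqrt a)$ outside $\cR$. In the same way $X_2=\ind[z_1>q_*]$, except on $\cR$ and a slab of width $O(\sqrt a)$. Both states are dense, $\sigma_1^2,\sigma_2^2\to H(q_*)$, and the run stays regular by (R3). From $\Pi X_2=\varphi_*z_1+O_2(\sqrt a)$ and \eqref{echo},
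\[
e_2=\Delta_0X_1+\Gamma X_0+O_2(\sqrt a),\qquad\Delta_0=\frac{c\varphi_*}{\sigma_1\sigma_2}\asymp1,\qquad\Gamma=\frac{\eps c\varphi_*^2}{\sigma_0\sigma_1\sigma_2}.
\]
The coefficient $\Gamma$ is the contribution of the loops of length three. It equals $(1+o(1))\,\ell\kappa c\sqrt{a/(\theta\,\E X_0)}$. By hypothesis, $\Gamma\ge(1+\eta)\ell$ for some fixed $\eta>0$.

\medskip\noindent\emph{Step 3.} Define $x$ by $H(q_*)H(x)=Ka$, so that $x=\ell+o(1)$. Take $q_2=x+\Delta_0$ and put
\[
Y=\ind[z_0>q_*,\ z_2>x].
\]
We claim that
\begin{equation}\label{union}
\Prob(X_3\ne X_0+Y)=o(a/\ell).
\end{equation}
There are three cases.
\begin{itemize}
\item On $X_0$, the event $X_3=0$ requires $z_2<-\eta\ell+O(1)$. Since $z_2$ is independent of $S_0$, this has probability $O(a^{1+\eta'})$ for some $\eta'>0$.
\item The event $Y=1$ requires $z_2>\ell-O(1)$, and so does $X_3=1$ outside $X_0$. By (R2) there is a fixed $\lambda<1$ with $\Prob(\bar z_2>\lambda\ell)\le a^{1+\eta'}$, after decreasing $\eta'$. As $\cR\in\cG_2$,
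\[
\Prob(\cR,\ z_2>\ell-O(1))\le a^{1+\eta'}+\Prob(\cR)\,H((1-\lambda)\ell/2)=o(a/\ell).
\]
\item Outside $\cR$ we have $X_3=\ind[z_2+\Delta_0(X_1-1)+O(\sqrt a)>x]$. The event $\{X_3=1,X_1=0\}$ thus has probability $O(ae^{-\Delta_0\ell/2})$ there. Any other disagreement with $Y$ requires $|z_2-x|=O(\sqrt a)$, or else $z_2>x$ together with $|z_0-q_*|=O(\sqrt a)$. Since $\E[z_0z_2]=O(\eps)$, these events have probability $O(a^{3/2}\ell)$.
\end{itemize}
This proves \eqref{union}.

The bound $\E[z_0z_2]=O(\eps)$ also gives $\E Y\sim Ka$. Integration by parts gives $\Pi Y=r_0z_0+r_2z_2$ with
\begin{align*}
r_0&=\varphi_*\,\Prob(z_2>x\mid z_0=q_*)\sim2q_*Ka,\\
r_2&=\varphi(x)\,\Prob(z_0>q_*\mid z_2=x)\sim\ell Ka .
\end{align*}
So $X_3$ is sparse, and $(1-o(1))Ka\le\sigma_3^2\le(2+o(1))Ka$.

On $\{\bar z_2\le\lambda\ell\}$ we have $\E[Y\mid\cG_2]=o(1)$ uniformly, so $\|\E[Y\mid\cG_2]\|^2=o(a)$. Hence $Y$ is asymptotically orthogonal to the span of all states up to $X_2$. This gives $\rho_3^2\ge(1-o(1))Ka$. The run stays regular, and $v_3\ge1/4$.

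By \eqref{union}, \eqref{proj} and \eqref{clean}, $\|\Pi X_3-r_2z_2\|\le(2q_*K+b+o(1))a$. Rule \eqref{echo} now yields
\begin{equation}\label{e3}
e_3=\tau X_2+u,\qquad\tau=\frac{cr_2}{\sigma_2\sigma_3}\asymp\eps,\qquad\|u\|\le3\sqrt{Ka}.
\end{equation}
Finally $M_3\ge\delta-o(1)$, so $\mu_3\asymp\ell$.

\medskip\noindent\emph{Step 4.} Take $q_3=q$. By \eqref{e3} and (R1), $e_3=O(1)$ everywhere. Since $\mu_3\to\infty$ and $z_3$ is independent of $S_0$,
\begin{equation}\label{true}
\Prob(X_0=1,\ \xi=1,\ X_4=0)=o(a).
\end{equation}
By Chebyshev's inequality, each of the events
\[
\{u>6\sqrt{K/\delta}\},\qquad\{S_0=1,\ \bar z_3>2\sqrt{b/\delta}\}
\]
has probability at most $\delta a/4$. So there is an event in $\cG_3$ of probability at least $\delta a/3$ on which $X_0=1$, $\xi=0$ and $\bar z_3+e_3\le8\sqrt{K/\delta}+1$. Using $q\ge1$ and $v_3\ge1/4$, we get
\begin{equation}\label{false}
\Prob(X_0=1,\ \xi=0,\ X_4=0)\ge\frac{\delta a}3\,H\big(16\sqrt{K/\delta}\big)=2p_0a .
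\end{equation}

Outside $\cR$ and slabs of width $O(\sqrt a)=o(\eps)$ in $z_1$ and $z_3$, we have
\[
X_4=\ind\big[z_3+\tau\ind[z_1>q_*]>q\big].
\]
This state is dense with $\sigma_4^2\to H(q)$, and (R3) applies. By \eqref{proj} and \eqref{response},
\[
\Pi X_4=(\varphi(q)+o(1))z_3+\tau\varphi(q)\varphi_*z_1+o_2(\eps).
\]
Since $\eps e_3$ and $\tau\eps e_1$ are $O_2(\eps^2)$, rule \eqref{echo} gives
\[
e_4=\beta X_3+\tau'X_1+o_2(\eps),\qquad\beta>0,\qquad\tau'=\frac{c\tau\varphi(q)\varphi_*}{\sigma_1\sigma_4}\asymp\eps .
\]

\medskip\noindent\emph{Step 5.} Take $q_4=q_*$. Outside $\cR$ and slabs of width $o(\eps)$ in $z_0$ and $z_4$, we have
\[
X_5=\ind\big[z_4+\tau'\ind[z_0>q_*]>q_*\big].
\]
Again the state is dense, $\sigma_5^2\to H(q_*)$, and (R3) applies. As in step 4,
\[
\Pi X_5=(\varphi_*+o(1))z_4+\tau'\varphi_*^2z_0+o_2(\eps).
\]
By \eqref{echo} it follows that
\begin{equation}\label{e5}
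e_5=\Delta'X_4+\beta'X_3+\gamma X_0+o_2(\eps),\qquad\Delta'\to\Delta,\qquad\beta'>0 .
\end{equation}
By the choice of $K$, the coefficient of $X_0$ satisfies
\[
\gamma=\frac{c\tau'\varphi_*^2}{\sigma_0\sigma_5}
=c^3\,\frac{r_2}{\sigma_0\sigma_3}\,\frac{\varphi_*^3}{\sigma_1\sigma_2\sigma_5}\,\frac{\varphi(q)}{\sigma_4}
\ge(1-o(1))\,\ell\,c^3\sqrt{\frac{K\kappa^3\varphi(q)^2}{2bH(q)}}=(2-o(1))\ell .
\]

\medskip\noindent\emph{Step 6.} Expand $e_5$ in the states of the whole run. By (R1), the remainder in \eqref{e5} contributes $o(1)$ to the coefficient of each dense state and $o(\ell)$ to that of each sparse state. Let $q_5$ be the sum of all coefficients minus $\Delta/2$.

Outside $X_0$ we have $e_5-q_5\le-\gamma+o(\ell)$. Hence
\[
\Prob(X_6\setminus X_0)\le H((2-o(1))\ell)=O(a^2).
\]
On $X_0$ all sparse states equal $1$, up to an event of probability $o(a)$. This follows from cleanness and \eqref{union}. Where they do,
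\[
X_6=\ind\big[z_5+\Delta(X_4-\tfrac12)+o(1)>0\big].
\]
There $X_6\ne X_4$ requires $|z_5|\ge\Delta/2-o(1)$. Since $z_5$ is independent of $S_0$,
\[
\Prob(X_0=1,\ X_6\ne X_4)\le(2bH(\Delta/2)+o(1))a=(\tfrac23p_1+o(1))a .
\]
Together with \eqref{true} and \eqref{false} this gives the two inequalities of the lemma.

The run stays regular by (R3), applied to the event that all its sparse states up to $X_3$ equal $1$. It is clean because $\Prob(X_6\setminus X_0)=O(a^2)$.
\end{proof}

\subsection{Completing the pattern}
\begin{proof}[Proof of theorem \ref{main}(ii)]
We first describe the final step. Let a clean run end in $S_t$, and suppose that
\begin{equation}\label{final}
\liminf_{a\to0}\ \frac{(\E[S_t\xi])^2}{a\,\E S_t}>\theta .
\end{equation}
Then $\mu_t\ge(1+2\eta)\ell$ for some $\eta>0$. By \eqref{clean} and (R1), $e_t=O(1)$. With $q_t=(1+\eta)\ell$ we obtain
\[
D_{t+1}\le aH(\eta\ell-O(1))+H((1+\eta)\ell-O(1))=o(a).
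\]
If $\theta<m^2/b$, this applies to the cue itself.

Now let $\theta<\min\{m,\kappa c\sqrt{m/b}\}$. We can choose $f\in(0,1)$ with
\[
fm>\theta,\qquad fb\,\theta<\kappa^2c^2 .
\]
Two initial steps thin the cue by the factor $f$. With $q_0=q_*$ the state $S_1$ is dense, and $e_1=kS_0$ with $k\asymp a^{-1/2}$, as in step 1 above. Take $q_1=k+H^{-1}(f)$. Then
\[
\Prob(S_2\setminus S_0)=O(a^2),\qquad\E[S_2\xi]\sim fma,\qquad\E S_2\sim fba .
\]
By (R3) the run $S_0,S_1,S_2$ is clean.

Choose $\delta<fm/2$ with $(fm-\delta)^2>\theta(fm+2\delta)$. Apply lemma \ref{round} repeatedly, as long as the density of false neurons is at least $\delta a$. Each application concerns those values of $a$ for which the procedure has not yet stopped.

Every round lowers the density of false neurons by at least $p_0a$, so there are at most $b/p_0$ rounds. The total loss of true neurons is at most $(b/p_0)p_1a\le\delta a/2$. A round raises the activity by at most $O(a^2)$. So the hypotheses of the lemma hold in every round.

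The last state has true neurons of density at least $(fm-\delta)a$ and activity at most $(fm+2\delta)a$. It satisfies \eqref{final}, and one more step finishes the proof. The total number of steps is at most $3+6b/p_0$.
\end{proof}

\section{Conclusion}
We have optimized the threshold of a randomly diluted Hebbian network over the whole retrieval process, at zero temperature and in the limit $N\to\infty$ followed by $a\to0$. For cues with $mb\le\kappa^2c^2$ the capacity is $m/(2a|\ln a|)$. It exceeds the strong dilution value by the factor $b/m$. The upper bound holds even for an observer of the entire history of a neuron. In this range, therefore, a single global threshold lets memoryless binary neurons reach the Bayesian bound \eqref{snr} on the loading.

Several questions remain. For $mb>\kappa^2c^2$ and $b>m$ our two bounds differ, and we do not know the capacity. The construction establishes what is possible in principle. It uses a very large number of steps, and we have not estimated how small $a$ must be for the gain to appear. We have not treated noisy updating, or times that grow with $N$.

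\appendix
\section*{Appendix. The thermodynamic limit}
We prove proposition \ref{prop}. That dilution acts like independent Gaussian synaptic noise is an idea of Sompolinsky \cite{sompolinsky}. The tree expansion and the polynomial approximation follow the method of \cite{blm}, and the Hermite basis is similar to that of \cite{jones}. For a vector $u$ we write $\langle u\rangle=N^{-1}\sum_iu_i$. If $c=1$, the matrix $B$ and the variables $g_k'$ are omitted.

\paragraph{Splitting the synapses.} Put
\begin{align*}
\Xi_{\nu j}&=\frac{\xi_j^\nu-a}{\sqrt{Na(1-a)}}\quad(\nu\ge2),&W&=\Xi^T\Xi,\\
\zeta_{ij}&=\Big(\frac{c_{ij}}c-1\Big)(1-\delta_{ij}),&B_{ij}&=\zeta_{ij}W_{ij}.
\end{align*}
The matrices $\Xi$ and $\zeta/\sqrt N$ have independent centred entries of size $O(N^{-1/2})$. Their operator norms are therefore bounded in probability. Also $\max_i|W_{ii}-\alpha c|\to0$ in probability. Hence
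\begin{equation}\label{split}
J=\frac{(\xi-a)(\xi-a)^T}{Na(1-a)}+W-\alpha c+B+o(1)
\end{equation}
in operator norm, in probability.

Lata\l a's theorem \cite{latala} bounds the expected norm of a matrix with independent centred entries by a constant times
\[
\max_i\Big(\sum_j\E B_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E B_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\E B_{ij}^4\Big)^{1/4}.
\]
We apply it given $\Xi$. Since $\sum_jW_{ij}^2\le\|W\|^2$ and $\E\sum_{i\ne j}W_{ij}^4=O(1)$, the norm of $B$ is bounded in probability as well.

\paragraph{Comparison with Gaussian matrices.} Call a vector \emph{polynomial} if it is obtained from $\xi$ and $S(0)$ by a fixed finite sequence of coordinatewise polynomials and multiplications by $W$ and $B$. In the \emph{Gaussian model}, $\Xi$ and $B$ are replaced by independent matrices with independent centred Gaussian entries, of variances $1/N$ and $\alpha(1-c)/N$. We claim that for polynomial $u$ the average $\langle u\rangle$ converges in probability to the same constant in both models.

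The average is a finite linear combination of tree sums. In such a sum each vertex carries a neuron label and a bounded function of $(\xi_i,S_i(0))$. Each edge carries an entry of $W$ or $B$, and there is a prefactor $1/N$. In the original model, subdivide each of the $k$ edges by its pattern label $\nu$. This displays $2k$ entries of $\Xi$.

Group the terms according to which labels coincide. The expectation vanishes unless every entry of $\Xi$ that occurs does so at least twice. Identifying equal labels then gives a connected graph with at most $k$ edges. If it has $v$ vertices, the group contributes $O(N^{v-1-k})$. So only those groups survive in which this graph is a tree and every entry occurs exactly twice.

Consider a $B$-edge with labels $i,\nu,j$ in such a group. As $\zeta_{ij}$ is centred, there must be a second $B$-edge with the same ordered pair $(i,j)$, and $i\ne j$. It has the same $\nu$, since the graph is a tree. These two edges use up $\Xi_{\nu i}$ and $\Xi_{\nu j}$. No other edge has the label $\nu$. Otherwise the connectedness of the original tree would force a third use of one of these two entries.

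Summing over $\nu$, the pair contributes
\[
\frac p{N^2}\,\frac{1-c}c\sim\frac{\alpha(1-c)}N .
\]
The same count in the Gaussian model leaves exactly the trees in which the entries of $\Xi$ and $B$ occur twice each. These are the same terms with the same weights.

For the variance take two copies of the sum. Terms with disjoint label sets cancel, and the others contribute $O(1/N)$ by the same count. This proves the claim.

\paragraph{The Gaussian model.} We use the following form of state evolution. It is the master theorem of \cite{yang}, in its version for rectangular matrices, and rests on the conditioning method of \cite{bolthausen,bm}.

\begin{quote}
Take finitely many independent matrices with independent centred Gaussian entries of variance $1/N$ and dimensions asymptotically proportional to $N$. Take also bounded initial vectors, independent of the matrices, whose coordinates are independent and identically distributed. Form finitely many vectors by coordinatewise polynomials and by multiplication with the matrices or their transposes. Then empirical averages of polynomials in these vectors converge to expectations, which are computed recursively as follows.

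If $G$ is one of the matrices or transposes and has about $\gamma N$ columns, then $Gu$ is represented by
\[
Z_{G,u}+\gamma\sum_w\E\big[\partial u/\partial Z_{G^T,w}\big]\,w .
\]
The sum is over the vectors $w$ previously multiplied by $G^T$. The $Z_{G,u}$ are centred and jointly Gaussian, with $\E[Z_{G,u}Z_{G,u'}]=\gamma\E[uu']$. Families with different $G$ are independent of each other and of the initial variables. Here a matrix and its transpose count as different.
\end{quote}

We define vectors recursively. Let $f_k^N$ be the polynomial $f_k$, evaluated coordinatewise at $\xi$, $S(0)$ and the vectors $g_j^N,g_j'^N$ with $j<k$. Put
\[
w_k=\Xi f_k^N-\sum_{j<k}\frac{\ind[f_k=g_j]}{\sqrt{\alpha c}}\,w_j,\qquad
g_k^N=\frac{\Xi^Tw_k-\alpha c\,f_k^N}{\sqrt{\alpha c}},\qquad
g_k'^N=\frac{Bf_k^N}{\sqrt{\alpha(1-c)}} .
\]
Here $\ind[f_k=g_j]$ indicates that the two basis elements coincide. It equals $\E[f_kg_j]=\E[\partial f_k/\partial g_j]$.

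The subtracted terms are thus exactly the corrections in the theorem. Since the $f_k$ are orthonormal, induction shows that $w_k$, $g_k^N$ and $g_k'^N$ are represented by independent standard Gaussians. The vectors $g_k^N$ and $g_k'^N$ are polynomial. So in the original model, too, the joint empirical moments of $\xi,S(0),g_k^N,g_k'^N$ converge in probability to those of $\xi,S_0,g_k,g_k'$. These moments determine the law.

For a finite linear combination $f$ of the basis, let $f^N$ be the corresponding vector. The definitions give the exact identities
\begin{equation}\label{exact}
(W-\alpha c)f^N=\big(\sqrt{\alpha c}\,(U+U^*)f+UU^*f\big)^N,\qquad Bf^N=\sqrt{\alpha(1-c)}\,(Vf)^N .
\end{equation}

\paragraph{Passing to the threshold function.} Say that vectors $u^N$ \emph{approach} $u\in L^2$ if $\langle(u^N-f^N)^2\rangle\to\|u-f\|^2$ in probability for every finite combination $f$ of the basis. By the triangle inequality, it suffices that for every $\eta>0$ there is an $f$ with $\|u-f\|<\eta$ and $\Prob(\langle(u^N-f^N)^2\rangle>\eta^2)\to0$.

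The cue $S(0)$ approaches $S_0$. Suppose that $S(t)$ approaches $S_t$. By \eqref{split}, \eqref{exact} and the operator norm bounds, $JS(t)$ approaches $h_t$.

Let $\psi$ be bounded and Lipschitz, and let $f,f'$ be finite combinations of the basis. Convergence of the empirical laws and moments gives $\langle(\psi(f^N)-f'^N)^2\rangle\to\|\psi(f)-f'\|^2$. Choosing $f$ close to $h_t$ shows that $\psi(JS(t))$ approaches $\psi(h_t)$.

By lemma \ref{structure}, $h_t$ has no atom at $Q_t$. The threshold function can therefore be enclosed between two such functions whose values at $h_t$ are arbitrarily close in $L^2$. Hence $S(t+1)$ approaches $S_{t+1}$. Inner products with $1$ and $\xi$ give the convergence of the overlaps. \qed

\end{document}
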